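# DELIBERATION WITH OVERLAPPING EVIDENCE BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can Bayesian agents pool overlapping evidence by trading clues, but not by trading beliefs? Anonymous (2026) answers with two theorems: an error floor for the belief protocol and a vanishing error bound for the anecdote protocol. We give shorter proofs of both from the least-squares property of conditional expectation. We first obtain the floor from the uniqueness of the best forecast, without computing any conditional law. We then obtain the anecdote bound by expanding a single square, which also improves one of its constants.

## 1 Introduction

Two forecasters who add up their evidence count their common sources twice. Anonymous (2026) studies whether conversation can undo this double counting when neither knows which sources are common. The main result is a separation. Announcing posteriors leaves an error that no number of rounds can remove (Theorem 3.2 there), while announcing individual clues drives the error to zero (Theorem 3.8 there).

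A Bayesian forecast is the unique best guess under squared loss, so it can be studied by comparing it with a rival guess. One rival for each protocol is enough to prove the separation. Both can be seen in the three-clue example of Anonymous (2026).

**Example 1.1.** Alice and Bob each hold one positive and one negative clue, and exactly one clue is common. Alice wants to guess the evidence carried by the common clue. Any rule she might use performs equally well, on average, with the clue names permuted. The best rule is unique, so it ignores the names, and announcing its output cannot tell Bob which clue is common.

Alice can also guess by weighting each of her clues by the probability that Bob holds it. Initially both weights are $1/2$. Once she names a clue and hears whether Bob has it, the weights become $0$ and $1$, and her guess is exact.

**Our results.** We prove both theorems at full strength, together with their corollaries, using no result of Anonymous (2026).

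First, we prove the belief floor (Theorem 3.2). The original proof builds a bijection between events to match the conditional laws of a five-component vector. It uses this lemma in an induction over rounds, then enlarges each agent's information and uses the lemma again on two conditional moments. We keep the relabelling symmetry and the induction. Uniqueness of the best guess replaces the lemma, and applying it to the forecast itself removes the enlargement and the second moment.

Second, we prove the anecdote bound (Theorem 3.6), where the saving is larger. The original proof multiplies an estimated overlap size by a sample mean and splits the resulting error in two. It then conditions on the state, the allocation and the public coins, and treats two squares and a cross term separately. We write the error as one sum over clues, with centered membership indicators as coefficients. Squaring that sum gives both terms of the bound at once, with an extra factor $(2\rho-1)^2<1$ on the second.

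### 1.1 Related work

**Agreement and overlapping information.** Exchanging posteriors leads to agreement (Aumann, 1976; Geanakoplos & Polemarchakis, 1982), and it aggregates conditionally independent signals (Kong & Schoenebeck, 2022). Srinivasan et al. (2025) show in a Gaussian model that rationales improve aggregation by exposing shared information. Chu & Shen (2026) quantify the information lost in probability reports. The model, protocols and theorems treated here are due to Anonymous (2026), whose proofs are the only earlier ones we know.

**Invariance and survey sampling.** Our tools are classical. That a unique Bayes estimator inherits the symmetries of its problem is a standard argument in decision theory (Lehmann & Casella, 1998). Computing the variance of a sample sum through membership indicators goes back to Cornfield (1944). Our contribution is to use these tools to shorten the analysis of the two protocols.

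## 2 Overlapping clues and least squares

We recall the setting of Anonymous (2026).

**Definition 2.1 (Overlapping binary clues).** A state $\theta\in\{0,1\}$ has prior log-odds $l_0\in\mathbb R$. Given $\theta$, the clues $\boldsymbol s=(s_1,\dots,s_n)\in\{0,1\}^n$ are independent, and each equals $\theta$ with probability $\rho\in(\frac12,1)$. The *allocation* is a random pair $(A,B)$ of subsets of $[n]$, independent of $(\theta,\boldsymbol s)$. It is *exchangeable*: $(\sigma A,\sigma B)$ has the law of $(A,B)$ for each permutation $\sigma$ of $[n]$. Alice observes the *arrangement* $\mathcal I_A=(A,\boldsymbol s_A)$, and Bob observes $\mathcal I_B=(B,\boldsymbol s_B)$.

Put $m=|A\cap B|$, $\lambda=\log\frac{\rho}{1-\rho}$, $l_j=\lambda(2s_j-1)$, and $L_C=\sum_{j\in C}l_j$ for $C\subseteq[n]$. By Bayes' rule, the log-odds of $\theta$ given both arrangements, called the *omniscient forecast*, equal

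$$L^\star=l_0+L_A+L_B-L_{A\cap B}.\tag{1}$$

Let $S_A$ and $S_B$ count the agents' positive clues, and call $T=(S_A,|A|,S_B,|B|)$ the *tally*. It determines $L_A=\lambda(2S_A-|A|)$ and $L_B=\lambda(2S_B-|B|)$.

**Definition 2.2 (Transcript and error).** Every protocol opens with a round $0$ in which each agent $i\in\{A,B\}$ announces $\Pr[\theta=1\mid\mathcal I_i]$, thereby revealing $L_i$. Let $H_t$ be the transcript through round $t$, with $H_{-1}$ empty. The *forecasts* and the *error* after round $t$ are

$$\hat L^i_t=\mathbb E[L^\star\mid\mathcal I_i,H_t],\qquad R_t=\sum_{i\in\{A,B\}}\mathbb E\big[(\hat L^i_t-L^\star)^2\big].$$

The protocol is *consistent* if $R_t\to0$.

**Least squares.** For square-integrable $Y$ and $g(X)$, we use the standard identity

$$\mathbb E\big[(g(X)-Y)^2\big]=\mathbb E\big[\operatorname{Var}(Y\mid X)\big]+\mathbb E\big[(g(X)-\mathbb E[Y\mid X])^2\big].\tag{2}$$

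Thus $\mathbb E[Y\mid X]$ has the smallest mean squared error among functions of $X$, and any function of $X$ that ties with it equals it almost surely.

## 3 Two protocols, beliefs and anecdotes

This section states the results. Complete proofs are in Appendices A and B.

### 3.1 The belief protocol

**Definition 3.1 (Belief protocol).** The round-$t$ message of each agent $i$ is $\mathbb E[\theta\mid\mathcal I_i,H_{t-1}]$.

The first theorem says that neither agent ever beats an observer who sees only the tally.

**Theorem 3.2 (Belief floor; Anonymous, 2026, Theorem 3.2).** *For all $t\ge0$, the belief protocol has*

$$R_t\ge R_\star:=2\,\mathbb E\big[\operatorname{Var}(L_{A\cap B}\mid S_A,|A|,S_B,|B|)\big].$$

*Equality holds for all $t\ge0$ when $|A|$ and $|B|$ are common knowledge.*

**Corollary 3.3 (Size of the floor).** *With $d=\min\{m,\,|A|-m,\,|B|-m\}$,*

$$R_\star\ge8\lambda^2\rho^2(1-\rho)^2\,\mathbb E[d].$$

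This covers both the fixed-overlap and the random-overlap case of Corollary 3.3 in Anonymous (2026).

### 3.2 The anecdote protocol

**Definition 3.4 (Anecdote protocol).** For $t\ge1$, Alice sends in odd rounds and Bob in even rounds. Using public randomness, the sender draws an index $j$ uniformly from those she holds that nobody has announced. She announces $(j,s_j)$ and her current posterior, and the receiver says whether he holds $j$. Communication ends, and the transcript stays fixed, once all the clues of some agent have been announced.

**Definition 3.5 (Unannounced overlap).** Let $J_t$ be the set of indices announced through round $t$, and let $\Phi_t$ list these indices with their values and the receivers' replies. The *unannounced overlap* is $m^{(t)}=|(A\cap B)\setminus J_t|$.

The second theorem bounds the error by the unannounced overlap and the agents' uncertainty about it. Its constants are

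$$\kappa=\lambda^2(2\rho-1)^2,\qquad v=\lambda^2-\kappa=4\lambda^2\rho(1-\rho).$$

**Theorem 3.6 (Anecdote error).** *The anecdote protocol is consistent, and for all $t\ge0$,*

$$R_t\le2v\,\mathbb E\big[m^{(t)}\big]+\kappa\Big(\mathbb E\big[\operatorname{Var}(m^{(t)}\mid A,\Phi_t)\big]+\mathbb E\big[\operatorname{Var}(m^{(t)}\mid B,\Phi_t)\big]\Big).$$

**Corollary 3.7 (Exponential decay).** *If $|A|,|B|\le k$ for some $k\ge1$, then for all $t\ge0$,*

$$R_t\le2\big(v\,\mathbb E[m]+\kappa\,\mathbb E[m^2]\big)\Big(1-\frac1k\Big)^t.$$

Replacing $\kappa$ by the larger constant $\lambda^2$ in these two bounds gives exactly Theorem 3.8 and Corollary 3.9 of Anonymous (2026).

**Remark 3.8 (Other clue laws).** Appendix B does not use exchangeability of the allocation. It applies to any conditionally i.i.d. clues with square-integrable log-likelihood ratios $l_j$, since Eq. (3) below then holds with $\kappa=\mathbb E\big[\mathbb E[l_1\mid\theta]^2\big]$ and $v=\mathbb E[\operatorname{Var}(l_1\mid\theta)]$.

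## 4 Conclusion

Each half of the separation follows from comparing the Bayesian forecast with one rival. Under belief exchange, a relabelled forecast ties with the original, so forecasts depend only on the tally. Under clue exchange, a membership-weighted sum already achieves the bound. Like the original proof, the second argument needs the choice of clue to ignore the clue values, so it does not cover rules such as announcing the strongest clue.

## References

Anonymous. Deliberation with overlapping evidence. Under double-blind review for ICLR 2027, 2026.

Robert J. Aumann. Agreeing to disagree. *The Annals of Statistics*, 4(6):1236–1239, 1976.

Yi-Yun Chu and Xiaobin Shen. What must LLM agents communicate? From information loss to communication failures. *arXiv:2611.33318*, 2026.

Jerome Cornfield. On samples from finite populations. *Journal of the American Statistical Association*, 39:236–239, 1944.

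John D. Geanakoplos and Heraklis M. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 28(1):192–200, 1982.

Yuqing Kong and Grant Schoenebeck. False consensus, information theory, and prediction markets. *arXiv:2206.02993*, 2022.

Erich L. Lehmann and George Casella. *Theory of Point Estimation*. Springer, second edition, 1998.

Siddarth Srinivasan, Ezra Karger, Michiel Bakker, and Yiling Chen. Tell me why: Incentivizing explanations. *arXiv:2502.13410*, 2025.

## A Proofs for the belief protocol

### A.1 Proof of Theorem 3.2

Suppose the current transcript $H$ is a function of $T$. Let $Y$ be $\theta$ or $L^\star$, and write $\mathbb E[Y\mid\mathcal I_i,H]=f(\mathcal I_i,H)$.

Renaming each index $j$ as $\sigma(j)$ preserves the law of $(\theta,\boldsymbol s,A,B)$ and changes neither $Y$ nor $H$. The rival guess $f(\sigma\mathcal I_i,H)$ therefore has the same mean squared error as $f(\mathcal I_i,H)$. By Eq. (2), the two are almost surely equal, for all $n!$ permutations $\sigma$ at once. One of these permutations sorts the agent's clues into the first positions, positive before negative, and the sorted arrangement is determined by $T$. Hence $\mathbb E[Y\mid\mathcal I_i,H]$ is a function of $T$.

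Taking $Y=\theta$ shows, by induction from the empty transcript, that every $H_t$ is a function of $T$. Taking $Y=L^\star$ shows the same for every forecast. By Eqs. (2) and (1), each agent's error is thus at least

$$\mathbb E\big[\operatorname{Var}(L^\star\mid T)\big]=\mathbb E\big[\operatorname{Var}(L_{A\cap B}\mid T)\big]=R_\star/2.$$

If the sizes are common knowledge, round $0$ reveals $T$. Each agent can then guess $\mathbb E[L^\star\mid T]$, so her error is also at most $R_\star/2$. ∎

### A.2 Proof of Corollary 3.3

This argument is from Anonymous (2026), and we include it for completeness. Given $(A,B)$, choose by a fixed rule $d$ disjoint triples $(a,c,b)$ with $a\in A\setminus B$, $c\in A\cap B$ and $b\in B\setminus A$. Show an observer $\theta$, $A$, $B$, all clues outside the triples, and the sums $s_a+s_c$ and $s_b+s_c$ for each triple. She can compute $T$, so her expected conditional variance of $L_{A\cap B}$ is at most $R_\star/2$.

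The triples remain independent given her information, so their contributions to that variance add. The two sums determine $s_c$ unless $(s_a,s_c,s_b)$ is $(1,0,1)$ or $(0,1,0)$. Given $(\theta,A,B)$, these patterns have probabilities $\rho^2(1-\rho)$ and $\rho(1-\rho)^2$ in some order. So a triple is ambiguous with probability $\rho(1-\rho)$, and in that case $l_c$ has conditional variance $4\lambda^2\rho(1-\rho)$. Summing over triples gives $R_\star/2\ge4\lambda^2\rho^2(1-\rho)^2\,\mathbb E[d]$. ∎

## B Proofs for the anecdote protocol

*Proof of Theorem 3.6.* Given $\theta$, the $l_j$ are independent with common mean $\pm\lambda(2\rho-1)$, and $l_j^2=\lambda^2$. Hence

$$\mathbb E[l_jl_{j'}]=\kappa+v\,\mathbf 1\{j=j'\}.\tag{3}$$

Fix $t$, and for $j\in[n]$ put

$$\xi_j=\mathbf 1\{j\in(A\cap B)\setminus J_t\},\qquad p_j=\mathbb E[\xi_j\mid A,\Phi_t],\qquad c_j=\xi_j-p_j.$$

The allocation, the announced indices and the replies are jointly independent of $\boldsymbol s$, because neither the draws nor the stopping rule consult the clue values. So deleting the values from $\Phi_t$ does not change $p_j$, and the vector $(c_j)$ is independent of $\boldsymbol s$.

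Since $p_j=0$ for $j\notin A$, Alice can compute the rival guess

$$l_0+L_A+L_B-L_{A\cap B\cap J_t}-\sum_jp_jl_j,$$

which by Eq. (1) equals $L^\star+\sum_jc_jl_j$. By Eq. (2), independence and Eq. (3),

$$\mathbb E\big[(\hat L^A_t-L^\star)^2\big]\le\mathbb E\Big[\Big(\sum_jc_jl_j\Big)^2\Big]=v\sum_j\mathbb E[c_j^2]+\kappa\,\mathbb E\Big[\Big(\sum_jc_j\Big)^2\Big].$$

Now $\mathbb E[c_j^2]=\mathbb E[p_j(1-p_j)]\le\mathbb E[\xi_j]$ and $\sum_j\xi_j=m^{(t)}$, so the first term is at most $v\,\mathbb E[m^{(t)}]$. Also $\sum_jc_j=m^{(t)}-\mathbb E[m^{(t)}\mid A,\Phi_t]$, so the second term is $\kappa\,\mathbb E[\operatorname{Var}(m^{(t)}\mid A,\Phi_t)]$. Adding the same estimate for Bob gives the bound.

Each round announces a new index, so communication has ended by round $n$. From then on $m^{(t)}=0$, and the bound gives $R_t=0$. ∎

*Proof of Corollary 3.7.* We argue as in Anonymous (2026), one clue at a time. While a shared clue is unannounced, communication continues and that clue is one of the sender's at most $k$ candidates. It therefore survives each round with conditional probability at most $1-1/k$, so

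$$\mathbb E[m^{(t)}\mid A,B]\le m(1-1/k)^t.$$

Each expected variance in Theorem 3.6 is at most $\mathbb E[(m^{(t)})^2]\le\mathbb E[m\,m^{(t)}]$. Hence

$$R_t\le2\,\mathbb E\big[(v+\kappa m)\,m^{(t)}\big]\le2\big(v\,\mathbb E[m]+\kappa\,\mathbb E[m^2]\big)(1-1/k)^t.\qquad∎$$
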